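\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{{\mathcal{#1}}}
\newcommand{\mt}[1]{\mathbf{#1}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mta}{\mt{A}}
\newcommand{\mtb}{\mt{B}}
\newcommand{\mtc}{\mt{C}}
\newcommand{\mtg}{\mt{G}}
\newcommand{\mth}{\mt{H}}
\newcommand{\mtm}{\mt{M}}
\newcommand{\mtx}{\mt{X}}
\newcommand{\pfr}{P_{\text{FR}}}
\newcommand{\deq}{\triangleq}

\DeclareMathOperator{\wt}{\mathsf{w}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{On the cost of zeroing random matrices over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

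\maketitle

\begin{abstract}
Let an $n\times k$ matrix over a finite field, $n\leq k$, have prescribed zeros and independent uniform elements elsewhere. It is shown that, for any $0<\eps<1$, further elements can be zeroed until each row and column has $O(\eps^{-11})$ random elements, while the full rank probability falls by a factor of at most $\eu^{\eps n}$. The implied constant does not depend on the dimensions, the field or the location of the zeros. A construction shows that, over any fixed field, an average of $\Omega(1/\eps)$ elements per row can be necessary as $\eps\to0$. The density required is therefore polynomial in $1/\eps$, although the exact exponent is not determined. The upper bound combines a container lemma for matchings with an entropy inequality for Lorentzian polynomials.
\end{abstract}

\section{Introduction}\label{sn:intro}

Let $\mtm$ be a random $n\times k$ matrix over $\Fq$, with $n\leq k$, in which some elements are identically zero and the rest are independent and uniform. Salmond, Grant, Grivell and Chan~\cite{SGGC14} showed that \emph{zeroing} more elements never raises the probability that $\mtm$ has full rank. We ask how much of $\mtm$ can be zeroed without lowering that probability appreciably. We will prove that, on the exponential scale, a bounded number of elements in each row and column accounts for the full rank probability to any given accuracy.

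\begin{definition}
A \emph{pattern} is a binary matrix $\mtb$, identified with the set of positions of its ones. These positions are its \emph{entries}, and their number is its \emph{weight} $\wt(\mtb)$. We write $\mtm\sim\set{U}(\mtb,q)$ if $\mtm$ vanishes outside $\mtb$ and its elements on $\mtb$ are independent and uniform over $\Fq$. For an $n\times k$ pattern with $n\leq k$, let
\begin{equation}
P_\rho(\mtb)\deq\Pr(\rank(\mtm)\geq\rho),\qquad \pfr(\mtb)\deq P_n(\mtb).
\end{equation}
The notation $P_\rho$ is also used for patterns of other shapes.
\end{definition}

Zeroing replaces $\mtb$ by a subpattern $\mta\subseteq\mtb$. The following lemma is \cite[Theorem~1]{SGGC14} when $\rho=n$. The same idea gives the general case, and a short proof is included in the Appendix.

\begin{lemma}\label{lm:mono}
If $\mta\subseteq\mtb$ then $P_\rho(\mta)\leq P_\rho(\mtb)$ for every $\rho$.
\end{lemma}

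Two general lower bounds can be obtained by zeroing. Keeping one suitable entry per row gives the bound of Ho \emph{et al.}~\cite{Ho06},
\begin{equation}\label{eq:ho}
\pfr(\mtb)\geq(1-1/q)^n\qquad\text{whenever }\pfr(\mtb)>0.
\end{equation}
Keeping a block-diagonal pattern with all-one blocks gives the bound of~\cite{SGGC14}. Both can be too small by a factor exponential in $n$ (see Section~\ref{sn:discussion}).

Earlier work on the number of random elements that are needed falls into two groups. The first starts from the all-one pattern. Bl\"omer, Karp and Welzl~\cite{BKW97} studied sparse matrices with identically distributed elements, where the critical density is logarithmic per row. For prime $q$, Kang, Lee and Yu~\cite{KLY24} and M\'esz\'aros~\cite{Me24} gave square patterns of weight $O(n\log n)$ that have the limiting full rank probability of the all-one pattern. The obstruction to going further is an all-zero row or column, which gives $\pfr(\mta)\leq(1-q^{-D})^n$ when $\wt(\mta)\leq Dn$~\cite{KLY24}. If a loss of $\eu^{\eps n}$ is allowed, this obstruction only asks for $D$ of order $\log(1/\eps)$.

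The second group concerns stochastic matching~\cite{Blum14}, and is the closest in spirit. Each edge of an arbitrary graph survives with probability $p$, and one seeks a subgraph of bounded degree that retains a fraction $1-\eps$ of the expected maximum matching. Behnezhad, Derakhshan and Hajiaghayi~\cite{BDH20} proved that such a subgraph exists, and Behnezhad~\cite{Be26} recently obtained degree $O(p^{-1}\eps^{-4}\log(1/\eps))$. Our problem differs in two respects. Full rank permits no deficiency and may be exponentially unlikely, so it is not controlled by an expectation. Also, a determinant can vanish by cancellation, so rank is not determined by the positions of the non-zero elements. We know of no earlier result that preserves the exponent of $\pfr(\mtb)$, for arbitrary $\mtb$, with linear weight.

\section{Main Results}\label{sn:main}

Our first theorem is an approximate converse to Lemma~\ref{lm:mono}. The second limits how far it can be improved. Both are proved in the Appendix.

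\begin{theorem}\label{th:upper}
There is an absolute constant $\kappa$ with the following property. For every prime power $q$, every $n\times k$ pattern $\mtb$, every integer $\rho$ with $0\leq\rho\leq n\leq k$, and every $0<\eps<1$, there is a pattern $\mta\subseteq\mtb$ such that
\begin{enumerate}
\item $\wt(\mta)\leq\kappa\eps^{-10}n$,
\item each row and column of $\mta$ has at most $\kappa\eps^{-11}$ entries, and
\item $P_\rho(\mta)\geq\eu^{-\eps n}P_\rho(\mtb)$.
\end{enumerate}
In particular, taking $\rho=n$,
\begin{equation}\label{eq:sandwich}
\pfr(\mta)\leq\pfr(\mtb)\leq\eu^{\eps n}\pfr(\mta).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:lower}
For every prime power $q$ and all positive integers $n$ and $D$, there is an $n\times n$ pattern $\mtb$ with $\pfr(\mtb)>0$ such that every $\mta\subseteq\mtb$ with $\wt(\mta)\leq Dn$ satisfies
\begin{equation}
\pfr(\mta)\leq 2^{-\lfloor n/(25(D+q))\rfloor}\,\pfr(\mtb).
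\end{equation}
\end{theorem}

Let $D_q(\eps)$ be the least positive integer $D$ such that every $n\times k$ pattern, for all $n\leq k$, has a subpattern of weight at most $Dn$ satisfying~\eqref{eq:sandwich}. The two theorems give
\begin{equation}\label{eq:D}
\frac{\log2}{25\,\eps}-q\;\leq\;D_q(\eps)\;\leq\;\lceil\kappa\eps^{-10}\rceil,
\end{equation}
where logarithms are natural. Theorem~\ref{th:lower} also explains why the loss is measured on the exponential scale. For fixed $q$ and large $n$, the choice $D=\lfloor n/25\rfloor-q$ shows that $(1/25-o(1))n^2$ entries may be needed to retain more than half of the full rank probability.

The pattern of Theorem~\ref{th:upper} is found, in the square case, as follows.
\begin{enumerate}
\item Take a nonsingular realisation of $\mtm$ and reveal its elements in rounds. Regard the determinant as a polynomial in the unrevealed elements. After few rounds it has many nearly disjoint monomials of nearly maximal degree, and these make it non-zero with probability $\eu^{-O(\eps n)}$.
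\item Reveal elements only in sets drawn from small families fixed in advance. Then a fraction $\eu^{-O(\eps n)}$ of all nonsingular realisations leads to the same sparse pattern.
\end{enumerate}

Lastly, one sparse pattern can serve for all ranks at once.

\begin{theorem}\label{th:all}
For every prime power $q$, every $n\times k$ pattern $\mtb$ with $n\leq k$, and every $0<\eps<1$, there is a pattern $\mta\subseteq\mtb$ with $O(\eps^{-12})$ entries in each row and column such that $P_\rho(\mta)\geq\eu^{-\eps n}P_\rho(\mtb)$ for all $\rho$. The implied constant is absolute.
\end{theorem}
\begin{proof}
If $P_\rho(\mtb)>0$, then \eqref{eq:ho} applied to a suitable $\rho\times\rho$ submatrix gives $P_\rho(\mtb)\geq2^{-n}$. These $\rho$ therefore fall into at most $1+2/\eps$ classes, in each of which $P_\rho(\mtb)$ varies by a factor of at most $\eu^{\eps n/2}$. Apply Theorem~\ref{th:upper} with $\eps/2$ to the largest member of each class, and let $\mta$ be the union of the resulting patterns. If $\rho'$ is the largest member of the class of $\rho$, then Lemma~\ref{lm:mono} gives
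\[
P_\rho(\mta)\geq P_{\rho'}(\mta)\geq\eu^{-\eps n/2}P_{\rho'}(\mtb)\geq\eu^{-\eps n}P_\rho(\mtb).\qedhere
\]
\end{proof}

\section{Discussion}\label{sn:discussion}

Theorem~\ref{th:upper} shows that zeroing to a sparse pattern can recover $\frac1n\log\pfr(\mtb)$ to any accuracy. Zeroing to all-one diagonal blocks cannot. To see this, take $n>2^K$ and let $(i,j)\in\mtb$ when $j-i$ is congruent modulo $n$ to one of $1,2,4,\dots,2^{K-1}$. This pattern has no all-one $2\times2$ submatrix, so the bound of~\cite{SGGC14} equals $(1-1/q)^n$ however the blocks are chosen. On the other hand, $\mtb$ is a union of $K$ disjoint permutation patterns. Lemma~\ref{lm:spread} below, with $\mtc=\mt{0}$, $s=n$ and $r=0$, gives $\pfr(\mtb)\geq\eu^{-\eps n}$ once $K$ is large in terms of $\eps$.

In coding terms, let the rows represent source symbols and the columns coded packets, and let $\mtb$ record which symbols each packet may use. Whatever these constraints are, each packet can be restricted to a bounded number of symbols, and each symbol to a bounded number of packets, at a cost of $\eps$ in the exponent of the decoding probability.

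Two questions remain open. The first is the true exponent of $1/\eps$ in~\eqref{eq:D}, which lies between $1$ and $10$. The second is algorithmic. The proof selects $\mta$ by the pigeonhole principle and does not give an efficient way to find it.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:mono}]
It suffices to treat patterns that differ in one row. Condition on the other rows, and let $V$ be their span. The remaining row is uniform on a coordinate subspace $U$. It fails to raise the rank with probability $|V|/|U+V|$, which cannot increase when $U$ is enlarged.
\end{proof}

The proof of Theorem~\ref{th:upper} uses five further lemmas and the following terminology. A \emph{matching} is a set of positions in distinct rows and distinct columns. A matching $F$ \emph{completes} a square matrix $\mtc$ if the matrix $\mtc^F$, obtained by deleting the rows and columns of $F$, is nonsingular. The empty matrix has determinant $1$. Whether $F$ completes $\mtc$ depends only on its sets of rows and columns. If $\mtx=(x_e)$ vanishes outside a pattern $\mtg$, then multilinearity gives
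\begin{equation}\label{eq:expand}
\det(\mtc+\mtx)=\sum_{\text{matchings }F\subseteq\mtg}\pm\det(\mtc^F)\prod_{e\in F}x_e .
\end{equation}
So the monomials of this polynomial correspond to the matchings in $\mtg$ that complete $\mtc$.

We also use the fact behind~\eqref{eq:ho}. If $f\neq0$ is a polynomial over $\Fq$ that is multi-affine (of degree at most one in each variable) and has total degree at most $s$, then at a uniform point
\begin{equation}\label{eq:sz}
\Pr(f\neq0)\geq(1-1/q)^s\geq2^{-s}.
\end{equation}
This follows by fixing the variables outside a monomial of top degree, which leaves its coefficient unchanged, and using induction on the remaining variables.

The first lemma covers the best matchings on all sets of rows and columns by a few sparse patterns. Its proof adapts the hard-core model argument that Campos and Samotij~\cite[Theorem~B]{CS24} introduced for hypergraph containers.

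\begin{lemma}\label{lm:container}
Let $\mtg$ be an $n\times n$ pattern whose entries are given real values, and let $d\geq3$. There is a family of at most $\exp(8n\log(d)/d)$ subpatterns of $\mtg$, each of weight at most $10dn$, with the following property. For every matching $F\subseteq\mtg$, some member of the family contains a matching that has the same rows and columns as $F$ and at least the same total value.
\end{lemma}
\begin{proof}
Compare matchings by total value, breaking ties by the lexicographic order of their indicator vectors. Let $\Delta$ consist of the matchings in $\mtg$ that are best among those with the same rows and columns. Any subset of a member of $\Delta$ is in $\Delta$, since an improvement of the subset would improve the whole. Moreover $\Delta$ has at most $\binom nj^2$ members of size $j$. Define
\[
Z_t(S)\deq\sum_{U\in\Delta,\;U\supseteq S}t^{|U\setminus S|}.
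\]
The map $U\mapsto U\setminus S$ is an injection into $\Delta$. Hence, for $S\in\Delta$ and $t>0$,
\begin{equation}\label{eq:Z}
1\leq Z_t(S)\leq Z_t(\emptyset)\leq\sum_j\binom nj^2t^j\leq(1+\sqrt t)^{2n}\leq\eu^{2n\sqrt t}.
\end{equation}
Put $t=d^{-2}$. The family consists of the patterns
\[
\mtg(S)\deq S\cup\{e\in\mtg\setminus S:\ Z_t(S\cup\{e\})\geq Z_t(S)/2\},
\]
where $S\in\Delta$ and $|S|\leq3n/d$. The number of such $S$ is at most $t^{-3n/d}Z_t(\emptyset)\leq\exp((6\log d+2)n/d)$, which is within the stated bound.

To bound the weight, draw $U\in\Delta$ containing $S$ with probability $t^{|U\setminus S|}/Z_t(S)$. Each $e\in\mtg(S)\setminus S$ lies in $U$ with probability at least $t/2$. By Jensen's inequality and~\eqref{eq:Z},
\[
\E|U\setminus S|\leq\log_2\E\,2^{|U\setminus S|}=\log_2\frac{Z_{2t}(S)}{Z_t(S)}\leq\frac{2\sqrt2\,n}{d\log2}\leq\frac{4.1\,n}{d}.
\]
Thus $\wt(\mtg(S))\leq n+8.2\,dn\leq10dn$.

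It remains to cover each $F\in\Delta$. Start from $S=\emptyset$. While some $e\in F$ lies outside $\mtg(S)$, add it to $S$. Each step at least halves $Z_t(S)$. By~\eqref{eq:Z} the process stops after at most $2n/(d\log2)\leq3n/d$ steps, and then $F\subseteq\mtg(S)$.
\end{proof}

The second lemma concerns Gaussian elimination. For an $m\times m$ pattern $\mtg$ let
\[
\phi(\mtg)\deq\min_{\mtc\in\Fq^{m\times m}}\Pr(\det(\mtc+\mtx)\neq0),\qquad\mtx\sim\set{U}(\mtg,q),
\]
with $\phi=1$ when $m=0$. Fix an integer $h\geq1$. For an entry $e$ in the first row of $\mtg$, let $\mtg^e$ be $\mtg$ with the row and column of $e$ deleted. List the entries of the first row by decreasing $\phi(\mtg^e)$, breaking ties by column index. Call the first $h$ of them \emph{leading}, or all of them if there are fewer than $h$.

Given a matching $F\subseteq\mtg$ of size $m$, visit its entries in row order, and delete the row and column of each entry after visiting it. Let $F^*$ be the set of entries of $F$ that are leading in the current pattern when visited.

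\begin{lemma}\label{lm:pivot}
For every matching $F\subseteq\mtg$ of size $m$,
\[
\phi(\mtg)\geq2^{-|F^*|}(1-2^{-h})^m .
\]
\end{lemma}
\begin{proof}
Fix $\mtc$ and condition on the first row of $\mtc+\mtx$. Suppose that this row is non-zero at an entry $e$ of $\mtg$. Condition also on the column of $e$, and pivot on $e$. What remains is a fixed matrix plus a matrix distributed as $\set{U}(\mtg^e,q)$. So the conditional probability of nonsingularity is at least $\phi(\mtg^e)$.

Now let $e$ be the first entry of $F$. The first row is non-zero at $e$ with probability $1-1/q$, so $\phi(\mtg)\geq\phi(\mtg^e)/2$. If $e$ is not leading, there are $h$ leading entries $e'$, each with $\phi(\mtg^{e'})\geq\phi(\mtg^e)$. The first row is non-zero at one of them with probability $1-q^{-h}$, so in this case $\phi(\mtg)\geq(1-2^{-h})\phi(\mtg^e)$. The lemma follows by induction on $m$.
\end{proof}

To find a matching for which $F^*$ is small, we use Lorentzian polynomials~\cite{BH20}. These are homogeneous real polynomials with non-negative coefficients, and include zero. Only the following properties are needed.
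\begin{itemize}
\item The basis generating polynomial $\sum_{R}\prod_{a\in R}u_a$ of a matroid, where $R$ runs over its bases, is Lorentzian \cite[Theorem~3.10]{BH20}.
\item The class is closed under linear substitutions with non-negative coefficients, under derivatives in non-negative directions, and under taking the multi-affine part \cite[Theorem~2.10, Corollaries~2.11 and~3.5]{BH20}.
\item A non-zero Lorentzian polynomial is log-concave on the positive orthant \cite[Theorem~2.30]{BH20}.
\end{itemize}
The next inequality is of the capacity type introduced by Gurvits~\cite{Gu09}. For multi-affine polynomials it is due to Anari, Oveis Gharan and Vinzant~\cite[Section~7]{AOV18}. We need arbitrary degrees in half of the variables, so we give a proof. Factors with exponent zero are read as $1$.

\begin{lemma}\label{lm:capacity}
Let $g(y_1,\dots,y_n,z_1,\dots,z_n)$ be Lorentzian and of degree at most one in each $z_i$. For $p_1,\dots,p_n\in[0,1]$,
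\[
\prod_{i=1}^n(\partial_{y_i}+\partial_{z_i})\,g\,\Big|_{y=z=0}\;\geq\;\prod_{i=1}^n\Big(\frac{p_i}{\eu^2}\Big)^{p_i}\cdot\inf_{y,z>0}\frac{g(y,z)}{\prod_iy_i^{p_i}z_i^{1-p_i}} .
\]
\end{lemma}
\begin{proof}
Applying $\partial_{y_i}+\partial_{z_i}$ and then setting $y_i=z_i=0$ preserves the hypotheses. We may therefore eliminate one pair of variables at a time. Let $f(y,z)$ be obtained from a polynomial satisfying the hypotheses by fixing all other pairs at positive values. It suffices to show that, for $p\in[0,1]$,
\begin{equation}\label{eq:onepair}
\Gamma\deq\inf_{y,z>0}\frac{f(y,z)}{y^pz^{1-p}}\leq\Big(\frac{\eu^2}{p}\Big)^p\big(f_y(0,0)+f_z(0,0)\big).
\end{equation}
Assume $f\neq0$. For $\tau>0$ write $f(\tau+y,\tau+z)=a(y)+zb(y)$, which is at least $f(y,z)$. Put $a_0=a(0)>0$, $a_1=a'(0)$, $b_0=b(0)$ and $b_1=b'(0)$. We show that $\Gamma\leq(\eu^2/p)^p(a_1+b_0)$. Letting $\tau\to0$ then gives~\eqref{eq:onepair}.

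If $p=0$, let $z\to\infty$ and $y\to0$ to get $\Gamma\leq b_0$. If $p>0$ and $a_1=0$, then $f$ does not depend on $y$ and $\Gamma=0$. Otherwise set $y=pa_0/a_1$. We claim that
\begin{equation}\label{eq:ab}
a(y)\leq a_0\eu^{p},\qquad b(y)\leq b_0\eu^{2p}.
\end{equation}
The first bound holds because $a$ is log-concave. The second is trivial if $b_0=0$, since then $b=0$. If $b_0>0$, use log-concavity of $f$ at $(\tau,\tau)$ in the direction $(b_0,a_1)$. After the non-negative terms in $f_{yy}$ and $f_{zz}$ are dropped, it gives $2a_0a_1b_0b_1\leq(2a_1b_0)^2$. Hence $b_1/b_0\leq2a_1/a_0$, and the second bound follows from log-concavity of $b$.

Minimising over $z$, and then using~\eqref{eq:ab} and the weighted AM--GM inequality,
\begin{align*}
\Gamma&\leq\Big(\frac{a(y)}{py}\Big)^p\Big(\frac{b(y)}{1-p}\Big)^{1-p}\\
&\leq p^{-p}\,\eu^{p^2+2p(1-p)}\Big(\frac{a_1}p\Big)^p\Big(\frac{b_0}{1-p}\Big)^{1-p}
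\leq\Big(\frac{\eu^2}p\Big)^p(a_1+b_0).\qedhere
\end{align*}
\end{proof}

We can now improve on~\eqref{eq:sz} for a determinant that has many nearly disjoint monomials of nearly maximal degree.

\begin{lemma}\label{lm:spread}
Let $\mtc\in\Fq^{n\times n}$, let $\mtg$ be an $n\times n$ pattern and let $\mtx\sim\set{U}(\mtg,q)$. Suppose that every matching in $\mtg$ that completes $\mtc$ has size at most $s$. Suppose also that some $K\geq1$ such matchings, not necessarily distinct, together cover at least $K(s-r)$ entries. Then for every integer $h\geq1$,
\[
\Pr(\det(\mtc+\mtx)\neq0)\geq2^{-2r-3n(h/K)^{1/3}}(1-2^{-h})^n .
\]
\end{lemma}
\begin{proof}
The proof has four steps. Shannon entropy is denoted by $\Ent$.

\medskip\noindent\emph{(a) A bound from a single matching.}
Let $F\subseteq\mtg$ complete $\mtc$, with row set $I$ and column set $J$. Define $F^*$ within the restriction of $\mtg$ to $I\times J$. The polynomial $\det((\mtc+\mtx)^F)$ has a non-zero constant term. Its degree is at most $s-|F|$, because each of its monomials joins with $F$ to give a matching that completes $\mtc$. By~\eqref{eq:sz}, it is non-zero with probability at least $2^{|F|-s}$.

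Condition on all elements outside $I\times J$, and suppose that this minor is non-zero. Its Schur complement is a fixed matrix plus the restriction of $\mtx$ to $I\times J$. Lemma~\ref{lm:pivot} therefore gives
\begin{equation}\label{eq:single}
\Pr(\det(\mtc+\mtx)\neq0)\geq2^{-(s-|F|+|F^*|)}(1-2^{-h})^n .
\end{equation}

\medskip\noindent\emph{(b) A random matching.}
Let $\mu_e$ be the fraction of the $K$ given matchings that contain $e$, and call $e$ \emph{light} if $\mu_e=1/K$. The sizes of these matchings sum to at most $Ks$. So at least $2K(s-r)-Ks=K(s-2r)$ entries are light.

Let $F$ be a random matching in $\mtg$ that completes $\mtc$, of maximum entropy subject to $\Pr(e\in F)=\mu_e$ for all $e$. Let $Q$ be the set of light entries of $F^*$, and put $\sigma=\E|Q|$. On average $F$ has at least $s-2r$ light entries, so
\[
\E(s-|F|+|F^*|)\leq2r+\sigma .
\]
By~\eqref{eq:single}, it is enough to prove that $\sigma\leq\eu\,n(h/K)^{1/3}$. We may assume $\sigma>0$.

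\medskip\noindent\emph{(c) Gaining entropy by reassigning rows.}
Let $\Xi$ record $F\setminus Q$, the row set of $Q$ and the column set of $Q$. Then $\Xi$ determines $I$ and $J$. When $F$ is rebuilt in row order, each entry of $Q$ is one of at most $h$ leading entries. So at most $h^{|Q|}$ matchings are consistent with $\Xi$, and $\Ent(\Xi)\geq\Ent(F)-\sigma\log h$.

Put $\xi_{ij}=\Pr((i,j)\in Q)$, so that $\xi_{ij}\leq1/K$. Let $p_i=\sum_j\xi_{ij}$ and $\zeta_j=\sum_i\xi_{ij}$ be the probabilities that $Q$ meets row $i$ and column $j$ respectively. For each column $j$ of $Q$, independently choose a row $i$ with probability $\xi_{ij}/\zeta_j$. Let $Q'$ be the resulting set of positions, which need not be a matching. Then $\Pr((i,j)\in Q')=\xi_{ij}$. The choice in column $j$ has entropy at least $\log(K\zeta_j)$, and by convexity $\sum_j\zeta_j\log(K\zeta_j)\geq\sigma\log(K\sigma/n)$. Hence
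\begin{equation}\label{eq:gain}
\Ent(\Xi,Q')\geq\Ent(F)+\sigma\log\frac{K\sigma}{hn}.
\end{equation}

\medskip\noindent\emph{(d) Limiting the gain.}
Consider the following labelled vectors in $\Fq^n$. The element $[i]$ is row $i$ of $\mtc$. For $(i,j)\in\mtg$, the elements $[i,j]$ and $[i,j]'$ are both the $j$-th unit vector. We say that all these elements have \emph{index} $i$. Since $F$ completes $\mtc$, the random set
\[
R=\{[i]:i\notin I\}\cup\{[i,j]:(i,j)\in F\setminus Q\}\cup\{[i,j]':(i,j)\in Q'\}
\]
is a basis. It has at most one unprimed element of each index, and the indices with none are the rows of $Q$. Thus $R$ and $(\Xi,Q')$ determine each other.

Fix positive numbers $w_e$ for $e\in\mtg$, and put $\delta=\sigma/n$. In the basis generating polynomial of these vectors, substitute $z_i$ for the variable of $[i]$ and $w_{ij}z_i$ for that of $[i,j]$. Take the multi-affine part. Then substitute $\delta w_{ij}y_i$ for the variable of $[i,j]'$. The result $g(y,z)$ satisfies the hypotheses of Lemma~\ref{lm:capacity}. It is a sum of one term for each basis that has at most one unprimed element of each index.

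A basis with exactly one element of each index is the same as a completing matching with some of its entries primed. Hence
\begin{equation}\label{eq:coef}
\prod_i(\partial_{y_i}+\partial_{z_i})\,g\,\Big|_{y=z=0}\leq(1+\delta)^nW\leq\eu^\sigma W,
\qquad W\deq\sum_{F'}\prod_{e\in F'}w_e,
\end{equation}
where $F'$ runs over the matchings in $\mtg$ that complete $\mtc$. In the other direction, Jensen's inequality shows that $\log g$ is at least $\Ent(R)$ plus the expected logarithm of the term belonging to $R$. That is,
\begin{multline}\label{eq:jensen}
\log g(y,z)\geq\Ent(R)+\sigma\log\delta+\sum_e\mu_e\log w_e\\
+\sum_i\big(p_i\log y_i+(1-p_i)\log z_i\big).
\end{multline}
By convexity $\sum_ip_i\log p_i\geq\sigma\log(\sigma/n)$. Lemma~\ref{lm:capacity}, \eqref{eq:coef} and~\eqref{eq:jensen} now give
\begin{equation}\label{eq:loss}
\log W-\sum_e\mu_e\log w_e\geq\Ent(R)+2\sigma\log\frac\sigma n-3\sigma .
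\end{equation}

The left side of~\eqref{eq:loss} is the maximum of
\[
\Ent(F')+\sum_e\big(\Pr(e\in F')-\mu_e\big)\log w_e
\]
over all distributions of a completing matching $F'$. This expression is continuous and concave on a compact simplex, and affine in the $\log w_e$. By the minimax theorem, the infimum over $w$ of the left side of~\eqref{eq:loss} is therefore $\Ent(F)$. Comparison with~\eqref{eq:gain} yields
\[
\log\frac{K\sigma}{hn}+2\log\frac\sigma n\leq3,
\]
which is the required bound on $\sigma$.
\end{proof}

From here on, implied constants are absolute. For $0<\eta\leq1/3$ we write $\Lambda=\log(1/\eta)$ and $h=\lceil\log_2(1/\eta)\rceil$. The matrix $\mtm$ with all elements outside $\mth$ set to zero is denoted by $\mtm_{\mth}$.

\begin{lemma}\label{lm:square}
Let $0<\eta\leq1/3$. Every $n\times n$ pattern $\mtb$ has a subpattern $\mta$ of weight $O(\eta^{-9}\Lambda^2n)$, with $O(\eta^{-10}\Lambda^2)$ entries in each row and column, such that $\pfr(\mta)\geq\eu^{-O(\eta\Lambda n)}\pfr(\mtb)$.
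\end{lemma}
\begin{proof}
If $n<1/\eta$ take $\mta=\mtb$, and if $\pfr(\mtb)=0$ take $\mta=\emptyset$. Otherwise put
\[
T=\lceil1/\eta\rceil,\qquad K=\lceil h/\eta^3\rceil,\qquad d=TK/\eta .
\]
For each pair of patterns $\mth^-\subseteq\mth\subseteq\mtb$, fix a family $\set{K}(\mth^-,\mth)$ by applying Lemma~\ref{lm:container} to $\mtb\setminus\mth^-$, with value $1$ on the entries outside $\mth$ and $0$ on the others.

\medskip\noindent\emph{(a) Revealing a realisation.}
Let $\mtm$ be a nonsingular matrix that vanishes outside $\mtb$. We build patterns $\emptyset=\mth_0\subseteq\dots\subseteq\mth_T\subseteq\mtb$. Round $t$ starts with $\mth=\mth_{t-1}$ and repeats the following operation $K$ times.
\begin{quote}
Among the matchings in $\mtb\setminus\mth_{t-1}$ that complete $\mtm_{\mth_{t-1}}$, select one, $F$, that maximises $|F\setminus\mth|$ and lies in a member of $\set{K}(\mth_{t-1},\mth)$. Add that member to $\mth$.
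\end{quote}
Completing matchings exist by~\eqref{eq:expand}, since $\mtm$ is nonsingular. By Lemma~\ref{lm:container}, some maximiser lies in a member of the family. Let $\mth_t$ be the value of $\mth$ at the end of the round. Then $\wt(\mth_T)\leq Dn$, where
\[
D\deq10\,dTK=O(\eta^{-9}\Lambda^2).
\]
The families do not depend on $\mtm$. So, as $\mtm$ varies, the number of sequences $(\mth_0,\dots,\mth_T)$ that arise is at most $\exp(8TKn\log(d)/d)=d^{8\eta n}$.

\medskip\noindent\emph{(b) A round in which the degree barely drops.}
Let $s_t$ be the largest size of a matching in $\mtb\setminus\mth_t$ that completes $\mtm_{\mth_t}$, and let $F_t$ attain it. Apply~\eqref{eq:expand} to the nonsingular matrix $(\mtm_{\mth_t})^{F_t}$. This shows that $F_t$ extends, by entries of $\mth_t\setminus\mth_{t-1}$, to a matching that completes $\mtm_{\mth_{t-1}}$. The extension is a candidate throughout round $t$. Hence $s_{t-1}\geq s_t$, and each matching $F$ selected in round $t$ has $|F\setminus\mth|\geq s_t$ when selected. The sets $F\setminus\mth$ are disjoint, so the $K$ selected matchings cover at least $Ks_t$ entries. They all lie in $\mth_t\setminus\mth_{t-1}$.

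Since $0\leq s_T\leq s_0\leq n$, some $t$ has $s_{t-1}-s_t\leq\eta n$. Assign to $\mtm$ the pair $(\mth^-,\mth^+)=(\mth_{t-1},\mth_t)$. Apply Lemma~\ref{lm:spread} with $\mtc=\mtm_{\mth^-}$, $\mtg=\mth^+\setminus\mth^-$, $s=s_{t-1}$ and $r=\eta n$. For $\mtx\sim\set{U}(\mth^+\setminus\mth^-,q)$ it gives
\begin{equation}\label{eq:good}
{\Pr}_{\mtx}\big(\det(\mtm_{\mth^-}+\mtx)\neq0\big)\geq2^{-5\eta n}(1-\eta)^n\geq\eu^{-5\eta n}.
\end{equation}

\medskip\noindent\emph{(c) Choosing one pair.}
Now let $\mtm\sim\set{U}(\mtb,q)$. Some fixed pair $(\mth^-,\mth^+)$ is assigned with probability at least $T^{-1}d^{-8\eta n}\pfr(\mtb)$. For this pair, $\mtm_{\mth^-}$ satisfies~\eqref{eq:good} with at least that probability. When $\mtx$ is independent of $\mtm$, the matrix $\mtm_{\mth^-}+\mtx$ has distribution $\set{U}(\mth^+,q)$. As $\eta n\geq1$ and $\log d=O(\Lambda)$,
\[
\pfr(\mth^+)\geq\eu^{-5\eta n}\,T^{-1}d^{-8\eta n}\,\pfr(\mtb)=\eu^{-O(\eta\Lambda n)}\pfr(\mtb).
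\]

\medskip\noindent\emph{(d) Bounding rows and columns.}
At most $\eta n$ rows and $\eta n$ columns of $\mth^+$ have more than $D/\eta$ entries. Zero them, and call the result $\mth^\circ$. If $\mtm_{\mth^+}$ is nonsingular, then by~\eqref{eq:expand} some matching in $\mth^+\setminus\mth^\circ$ completes $\mtm_{\mth^\circ}$. Such a matching has size at most $2\eta n$. The number of choices for its row and column sets is at most
\[
\sum_{j\leq2\eta n}\binom nj^2\leq\eta^{-4\eta n}(1+\eta)^{2n}=\eu^{O(\eta\Lambda n)}.
\]
So one fixed matching $F\subseteq\mth^+\setminus\mth^\circ$ completes $\mtm_{\mth^\circ}$ with probability at least $\eu^{-O(\eta\Lambda n)}\pfr(\mth^+)$. Put $\mta=\mth^\circ\cup F$. Whenever $F$ completes $\mtm_{\mth^\circ}$, the bound~\eqref{eq:sz} shows that $\mtm_{\mta}$ is nonsingular with conditional probability at least $2^{-2\eta n}$. The pattern $\mta$ has weight at most $Dn$, and at most $D/\eta+1$ entries in each row and column.
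\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We reduce the number of columns, and then reduce to the square case. The parameter $\eta\leq1/3$ is chosen at the end.

For a set $I$ of rows, let $N(I)$ be the set of columns in which they have entries. Choose $I$ to maximise $h|I|-|N(I)|$. Comparison with the empty set gives $|N(I)|\leq hn$. Comparison with $I\cup I'$ gives $|N(I')\setminus N(I)|\geq h|I'|$ for every $I'$ disjoint from $I$. By Hall's theorem we can select $h$ entries in each row outside $I$, all in distinct columns outside $N(I)$.

Let $\mtb_1$ be the restriction of $\mtb$ to $I\times N(I)$, of size $n_1\times k_1$, and put $\rho_1=\rho-(n-n_1)$. Given $\mta_1\subseteq\mtb_1$, let $\mta$ consist of $\mta_1$ and the selected entries. Since $q^{-h}\leq\eta$,
\begin{equation}\label{eq:columns}
P_\rho(\mtb)\leq P_{\rho_1}(\mtb_1),\qquad P_\rho(\mta)\geq(1-\eta)^nP_{\rho_1}(\mta_1).
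\end{equation}
If $\rho_1\leq0$ or $\rho_1>\min(n_1,k_1)$, take $\mta_1=\emptyset$. Failing that, if $n<1/\eta$, take $\mta_1=\mtb_1$. In these cases $P_{\rho_1}(\mta_1)=P_{\rho_1}(\mtb_1)$.

In the remaining case, append to $\mtb_1$ first $n_1-\rho_1$ all-one columns and then $k_1-\rho_1$ all-one rows. This gives a square pattern $\mtb_2$ of order at most $(h+1)n$. Suppose that the original block has rank at least $\rho_1$. The new columns then raise the rank to $n_1$ with probability at least $\prod_{i\geq1}(1-q^{-i})>1/4$. Given this, the new rows make the matrix nonsingular with probability greater than $1/4$. Hence $\pfr(\mtb_2)\geq P_{\rho_1}(\mtb_1)/16$.

Apply Lemma~\ref{lm:square} to $\mtb_2$ to obtain $\mta_2$, and let $\mta_1$ be its restriction to the original block. Each appended row or column adds at most one to the rank, so
\[
P_{\rho_1}(\mta_1)\geq\pfr(\mta_2)\geq\eu^{-O(\eta\Lambda^2n)}P_{\rho_1}(\mtb_1).
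\]

In every case, $\mta$ has weight $O(\eta^{-9}\Lambda^3n)$ and $O(\eta^{-10}\Lambda^2)$ entries in each row and column. By~\eqref{eq:columns}, $P_\rho(\mta)\geq\eu^{-O(\eta\Lambda^2n)}P_\rho(\mtb)$. The theorem follows on taking $\eta=c\,\eps^{1.05}$ for a sufficiently small absolute constant $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The construction attaches two sparse parts to an all-one block. In most nonsingular realisations these parts single out one uniformly random row and one uniformly random column of the block, and the entry where they meet is indispensable.

Put $m=12(D+q)$ and $\theta=1-1/q$. Let $\mtg$ be the pattern of the matrix of order $2m+1$
\begin{equation}\label{eq:gadget}
\begin{pmatrix}
\diag(\alpha_1,\dots,\alpha_m)&\mtx&\mt{0}\\
\mt{a}^{\mathsf T}&\mt{0}&0\\
\mt{0}&\diag(\beta_1,\dots,\beta_m)&\mt{b}
\end{pmatrix},
\end{equation}
where $\mtx$ is $m\times m$, the vectors $\mt{a}$ and $\mt{b}$ have length $m$, and all named elements are independent and uniform. The determinant is
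\[
\sum_{i,j}\pm u_ix_{ij}v_j,\qquad u_i=a_i\prod_{l\neq i}\alpha_l,\qquad v_j=b_j\prod_{l\neq j}\beta_l .
\]
Let $\mtg'$ be obtained from $\mtg$ by retaining only $t$ of the entries of $\mtx$. Given $u$ and $v$, the determinant is non-zero with probability $\theta$ if some retained entry $(i,j)$ has $u_iv_j\neq0$, and it vanishes otherwise.

Let $E_0$ be the event that no $\alpha_l$ is zero. For $1\leq i\leq m$, let $E_i$ be the event that $\alpha_i$ is the only zero among the $\alpha_l$ and that $a_i\neq0$. These events are disjoint, with $\Pr(E_0)=\theta^m$ and $\Pr(E_i)=\theta^m/q$. Outside their union $u=0$, and on $E_i$ the only non-zero coordinate of $u$ is $u_i$. The same description applies, independently, to $v$. Therefore
\[
\pfr(\mtg)\geq\theta^{2m+1}\frac{m^2}{q^2},\qquad
\pfr(\mtg')\leq\theta^{2m+1}\Big(\frac t{q^2}+\frac{2m}q+1\Big).
\]
Since $q\leq m$, it follows that
\begin{equation}\label{eq:ratio}
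\frac{\pfr(\mtg')}{\pfr(\mtg)}\leq\frac{t+3mq}{m^2}.
\end{equation}

Let $\mtb$ be block diagonal, with $L=\lfloor n/(2m+1)\rfloor$ copies of $\mtg$ and an identity pattern on the remaining rows. Then $\pfr(\mtb)>0$ and $L\geq\lfloor n/(25(D+q))\rfloor$. If $L=0$ the claim is Lemma~\ref{lm:mono}. Suppose that $L\geq1$, so that $n\leq6mL$.

Let $\mta\subseteq\mtb$ have weight at most $Dn$, and let it retain $t_\ell$ entries of the block $\mtx$ in copy $\ell$. The average of the $t_\ell$ is at most $6Dm$. By Lemma~\ref{lm:mono}, restoring all entries outside the blocks $\mtx$ does not lower $\pfr(\mta)$. Hence~\eqref{eq:ratio} and the AM--GM inequality give
\[
\frac{\pfr(\mta)}{\pfr(\mtb)}\leq\prod_{\ell=1}^L\frac{t_\ell+3mq}{m^2}\leq\Big(\frac{6D+3q}{m}\Big)^L\leq2^{-L}.\qedhere
\]
\end{proof}

\end{document}
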